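# A Subcubic Algorithm for Testing Whether a Coin System Is Canonical

Claude

*Autonomous unpublished manuscript*

## Abstract

A coin system is canonical if the greedy algorithm pays every amount with as few coins as possible. Pearson [P] showed that the smallest amount on which it fails, if there is one, is among $O(n^2)$ explicit candidates, where $n$ is the number of denominations. Testing them one at a time takes $O(n^3)$ arithmetic operations.

We show that the candidates can be tested together in $O(n^{2.53})$ operations. These are arithmetic and bitwise operations on integers at most a constant factor longer than the input numbers, so the bound on bit complexity improves as well. The algorithm is deterministic, uses fast matrix multiplication, and finds the smallest counterexample. It also applies when the coins have arbitrary positive integer costs. For that more general problem we give a reduction from 4-clique detection, which is an obstacle to reaching quadratic time.

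## 1 Introduction

The greedy way to pay an amount is to hand over the largest coin that fits and continue with the rest. This can waste coins. With denominations 8, 5 and 1, it pays 10 as $8+1+1$, although $5+5$ would do. We study how quickly one can decide whether a given set of denominations ever behaves in this way.

**Definition 1** A *coin system* consists of integers $c_1>\dots>c_n=1$ and positive integer *costs* $t_1,\dots,t_n$, collected in vectors $C$ and $T$. A *representation* of $x$ is a vector $V$ of non-negative integers with $V\cdot C=x$, and its cost is $V\cdot T$. We write $G(x)$ for the greedy representation and $g(x)$ for its cost. An amount $x$ is a *counterexample* if it has a representation of cost less than $g(x)$. A system without counterexamples is *canonical*.

The classical problem is the case $T=(1,\dots,1)$. Counting operations on unboundedly long integers would make a speedup of little interest, so we restrict their length.

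**Definition 2** The input includes a number $L$ such that all $c_i$ and $t_i$ are less than $2^L$. An *operation* is an addition, subtraction, multiplication, integer division, comparison, shift, bitwise AND or memory access on integers of $O(L)$ bits.

One operation takes $\tilde O(L)=L(\log L)^{O(1)}$ bit operations on a random access machine. Logarithms are to base 2.

The first tests for the classical problem, due to Chang and Gill [CG] and to Kozen and Zaks [KZ], take time polynomial in $c_1$, which may be exponential in $L$. Pearson [P] gave a test using $O(n^3)$ operations, and to our knowledge this has remained the best general bound in terms of $n$. Quadratic bounds are known for restricted questions. The criterion of Magazine, Nemhauser and Trotter [MNT] and Hu and Lenard [HL] decides in $O(n^2)$ operations whether *all* the systems $(c_i,\dots,c_n)$ are canonical. Cai [C] gives an $O(n^2)$ test for systems already known to have no counterexample below $c_1$. Canonical systems with at most six coins have been characterized; see [SM].

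Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix over the rationals. Let $\omega=\omega(1,1,1)$, and define $\mu$ by $\omega(1,1,\mu)=1+2\mu$. Alman et al. [ADV] prove $\mu<0.5275$, $\omega<2.372$ and $\omega(2,1,1)<3.251$. Two recent preprints [O, U] give $\mu=1/2$, $\omega\le 9/4$ and $\omega(2,1,1)\le 25/8$; our proofs do not depend on them. We replace Pearson's exponent 3 by the following values, each up to an arbitrary $\varepsilon>0$.

| Quantity bounded | Exponent of $n$ | Using [ADV] | Using [O, U] |
|---|---|---|---|
| Operations, for every $L$ | $2+\mu$ | 2.528 | 2.5 |
| Operations, if $L\ge n$ | $\omega$ | 2.372 | 2.25 |
| Bit operations divided by $\tilde O(L)$, if $L\ge n$ | $\omega(2,1,1)-1$ | 2.251 | 2.125 |

Unlike Pearson's count, the first two rows use bitwise AND. The bounds are asymptotic, and we make no claim of practical speed.

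We keep Pearson's candidates and change how their greedy representations are computed. We first run the greedy algorithm on the leading bits of the coins and the amount. The answer may be wrong, but it can always be repaired by rounding it up at a single position. That position can be located with logarithmically many inner products. Taken over all the candidates, these inner products become matrix products.

Recursion on leading bits followed by a correction is the pattern of Schönhage's fast Euclidean algorithm [S]. Comparing a digit string with the expansions of the numbers $c_j-1$ is familiar from numeration systems [Pa, F]. Packing short numbers into one word is also standard [FW].

## 2 A Subcubic algorithm

We begin with the candidates. We then prove two lemmas about rounding, and use them to evaluate $g$ on many amounts at once.

Write $\mathbf 1_i$ for the $i$th unit vector. For a vector $V$, let
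$$V^{(i)}=(v_1,\dots,v_{i-1},v_i+1,0,\dots,0),$$
which we call $V$ *rounded up at $i$*. Vectors are compared lexicographically. Thus $G(x)$ is the greatest representation of $x$, and it increases strictly with $x$. The first lemma is Pearson's theorem. We include his argument to confirm that it allows costs.

**Lemma 1** *The smallest counterexample $w$, if it exists, has a cheapest representation of the form $M_{ij}=G(c_{i-1}-1)^{(j)}$ with $2\le i\le j\le n$.*

*Proof.* Let $M$ be the greatest of the cheapest representations of $w$. Suppose $m_k>0$. Since $w-c_k$ is not a counterexample, $G(w-c_k)+\mathbf 1_k$ costs no more than $M$. It is also lexicographically at least $M$, so it equals $M$.

Let $i$ and $j$ be the first and last positions at which $M$ is nonzero. If the greedy algorithm began $w$ with $c_i$, it would produce $M$. Hence $i>1$ and $w\ge c_{i-1}$. Also $w-c_j<c_{i-1}$, because $G(w-c_j)=M-\mathbf 1_j$ has no coin above $c_i$. With $y=c_{i-1}-1$ we get
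$$M-\mathbf 1_j=G(w-c_j)\le G(y)=G(y-c_i)+\mathbf 1_i<G(w-c_i)+\mathbf 1_i=M.$$
As $M$ vanishes after position $j$, the first $j$ entries of $G(y)$ must be those of $M-\mathbf 1_j$. □

The candidates $w_{ij}=M_{ij}\cdot C$ are all less than $2c_1$. They and the costs $M_{ij}\cdot T$ can be found by prefix sums in $O(n^2)$ operations. The smallest counterexample is the least $w_{ij}$ with $M_{ij}\cdot T<g(w_{ij})$, and if there is no such candidate the system is canonical. It remains to compute the numbers $g(w_{ij})$.

**Definition 3** A *block* is a sequence $D$ of positive integers $d_1\ge\dots\ge d_k$. Its greedy vector $G_D(x)$ lists the quotients obtained by dividing $x$ by $d_1$, the remainder by $d_2$, and so on. The last remainder need not be zero. We say that $D$ has *height* $m$ if $d_1\le 2^md_k$. With respect to this $m$, an amount $x$ is *admissible* if $0\le x<2^md_k$, and $D$ is *short* if $d_k\le 2^{m+1}$.

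A short block involves only numbers of $O(m)$ bits. Any block can be replaced by a short one at the price of one correction.

**Lemma 2** *Let $D$ have height $m$ and let $x$ be admissible. Put*
$$\sigma=\max(1,\lfloor d_k/2^m\rfloor),\qquad d_i'=\lceil d_i/\sigma\rceil,\qquad x'=\lfloor x/\sigma\rfloor .$$

*(a) $D'$ is a short block of height $m$, and $x'$ is admissible for it.*

*(b) Let $V=G_{D'}(x')$ and $\tau_i=V^{(i)}\cdot D$. If every $\tau_i$ exceeds $x$, then $G_D(x)=V$. Otherwise $G_D(x)=V^{(i)}$ for the least $i$ with $\tau_i\le x$.*

*Proof.* For (a), we have $\sigma\ge d_k/2^{m+1}$, so $d'_k\le 2^{m+1}$. The integer $2^md_k'$ is at least $2^md_k/\sigma$, so it is at least $d_1'$ and greater than $x'$.

For (b), note first that $\sum v_\ell\le x'/d'_k<2^m$. Put
$$r_i=x'-\sum_{\ell\le i}v_\ell d'_\ell,\qquad s_i=x-\sum_{\ell\le i}v_\ell d_\ell .$$
Then
$$s_i=\sigma r_i+(x-\sigma x')+\sum_{\ell\le i}v_\ell(\sigma d'_\ell-d_\ell).$$
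Every term on the right is non-negative. The first is at most $\sigma(d_i'-1)<d_i$. The others total at most $(\sigma-1)(1+\sum v_\ell)\le(\sigma-1)2^m<d_k$. Therefore
$$0\le s_i<d_i+d_k\qquad(1\le i\le k).$$

Now $\tau_i\le x$ is equivalent to $s_i\ge d_i$. Before the first index at which this happens, the $s_i$ are the true greedy remainders and the $v_i$ are the true quotients. At that index the true quotient is $v_i+1$ and the remainder is $s_i-d_i<d_k$. All later quotients are then zero. □

Computing all the $\tau_i$ would be as expensive as running the greedy algorithm. Nor can we apply binary search to them, since they are not monotone. Their running minimum is monotone, however, and we can find where it is attained without computing any $\tau_i$.

Let $a_{ji}$ be entry $i$ of $G_D(d_j-1)$. These numbers do not depend on $x$. *Scan* $V$ as follows. Start with $j=1$ and $J(1)=1$. For $i=2,\dots,k$, unless $j$ has been frozen, compare $v_i$ with $a_{ji}$:

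- if $v_i<a_{ji}$, set $j=i$;
- if $v_i=a_{ji}$, leave $j$ unchanged;
- if $v_i>a_{ji}$, freeze $j$ for the rest of the scan.

In every case, frozen or not, record $J(i)=j$.

**Lemma 3** *For every $i$, we have $\tau_{J(i)}=\min(\tau_1,\dots,\tau_i)$.*

*Proof.* Let $P_i=\sum_{\ell\le i}v_\ell d_\ell$, so that $\tau_i=P_i+d_i$. We maintain the following invariant: if $j$ is not frozen when position $i$ is reached, then $\tau_j=\min_{\ell<i}\tau_\ell$, and $v_\ell=a_{j\ell}$ for $j<\ell<i$. This holds at $i=2$.

By the invariant, the greedy algorithm applied to $d_j-1$ reaches position $i$ with remainder
$$\rho=d_j-1-\sum_{j<\ell<i}v_\ell d_\ell=\tau_j-1-P_{i-1}.$$
Thus $a_{ji}=\lfloor\rho/d_i\rfloor$ and $\tau_i-\tau_j=(v_i+1)d_i-\rho-1$. If $v_i<a_{ji}$, then $\tau_i<\tau_j$. If $v_i=a_{ji}$, then $\tau_i\ge\tau_j$. In both cases the invariant is preserved. If $v_i>a_{ji}$, then $v_id_i\ge\rho+1$, so $P_i\ge\tau_j$. Every $\tau_\ell$ with $\ell\ge i$ exceeds $P_i$, so the minimum never changes again. □

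We now turn to processing many amounts together. Fix constants $0<\lambda\le1\le\nu$ and $\varepsilon>0$. Until Theorem 2, assume that
$$L\ge n^\lambda\log n. \tag{1}$$
Let $N=\lceil n^\nu\rceil$, let $U$ be the largest power of two not exceeding $n^\lambda$, and let $b=\lceil (L+1)/U\rceil$. Then $b\ge\log n$ and $Ub=O(L)$. Long numbers will be stored as lists of base-$2^b$ digits, called *limbs*.

**Definition 4** A *program* is a fixed sequence of steps on integers of $O(b)$ bits. A step produces a constant, a sum, a difference, a product with a constant, a right shift of a non-negative number by a constant, or a selection "if $y<z$ then $y'$ else $z'$". The program and its constants may depend on the coin system, but not on the amounts it processes.

Numbers of $O(u)$ limbs can be added, subtracted, compared and selected in $O(u)$ steps. Division by a constant reduces to multiplication in the usual way [GM]: if $0\le x<2^s$ and $1\le d\le 2^s$, then
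$$\lfloor x/d\rfloor=\bigl\lfloor x\lceil 2^{2s}/d\rceil/2^{2s}\bigr\rfloor , \tag{2}$$
because the ceiling adds less than $2^{-s}\le 1/d$ to the fraction.

Our program handles $N$ amounts, and shares work among them in two ways. Put $\theta=\omega(\nu,1,\lambda)-\nu-1+\varepsilon$, which is positive.

**Lemma 4**

*(a) Let $1\le u\le U$. Suppose $N$ vectors of non-negative integers are stored in a common format, with $O(u)$ limbs per entry and $K=O(n)$ limbs per vector. Their inner products with a constant vector, whose entries are non-negative and have $O(u)$ limbs, can be computed in $O(N(K+u^{1/\lambda})n^\theta)$ steps.*

*(b) Any $N$ lookups in a constant table of at most $n$ limbs can be made in $O(N\log^2n)$ steps.*

*Proof.* For (a), let the constant vector be $(z_i)$. A limb of place value $2^{bs}$ in entry $i$ must be multiplied by $2^{bs}z_i$, a constant of $O(u)$ limbs. Make these limbs one row of a matrix. We then have to multiply an $N\times K$ matrix of limbs by a constant $K\times O(u)$ matrix of limbs. Propagating the carries afterwards takes $O(Nu)$ steps.

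Let $a=\lceil u^{1/\lambda}\rceil\le n$. Cut the product into $O((N/a^\nu)(1+K/a))$ products of shape $\lceil a^\nu\rceil\times a\times\lceil a^\lambda\rceil$. Each takes $O(a^{\nu+1+\theta})$ steps by recursive use of a fixed bilinear identity, and this gives the stated bound.

These steps are of the permitted kind. Each multiplication has a constant factor, since the second matrix is constant. Clear the denominators in the identity. The recursion has depth $O(\log n)$, so all intermediate values are integers of magnitude at most $2^{2b}n^{O(1)}=2^{O(b)}$. The result is a known multiple of the desired product, and (2) removes the multiplier.

For (b), put the table entries and the requests in one list. Sort it by table index with Batcher's network [B], placing each entry before the requests for it. One pass copies each entry to those requests, and a second sort restores the original order. The list has at most $2N$ items. □

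By (2), part (a) also covers division of $N$ numbers of $O(u)$ limbs by a constant of $O(u)$ limbs.

**Theorem 1** *Under assumption (1), there is a program of $O(n^{\omega(\nu,1,\lambda)+2\varepsilon})$ steps that computes $g(x)$ for any $N$ amounts $0\le x<2^{L+1}$. It can be constructed with $O(n^2\log n)$ operations, together with $O(n^{\omega(\nu,1,\lambda)+2\varepsilon})$ operations on integers of $O(b)$ bits.*

*Proof.* We describe a recursive procedure. It is given a short block $D$ of $k\le n$ coins and height $m=ub$, where $u\le U$ is a power of two. It computes $G_D(x)$ for $N$ admissible amounts.

First consider storage. In any block of height $m$, set $d_0=2^md_k$. For admissible $x$, entry $i$ of the greedy vector is at most $d_{i-1}/d_i$, and the product of these ratios is $2^m$. Allow $\lfloor b^{-1}\log(d_{i-1}/d_i)\rfloor+2$ limbs for entry $i$. This leaves room for rounding up, and uses at most $2k+u$ limbs in all. When vectors from a block and its rounded version are used together, take the larger allowance in each entry. The total is still $O(k+u)$.

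If $u=1$, all numbers have $O(b)$ bits, and we perform the $k$ divisions directly using (2).

If $u>1$, let $p$ be the least index with $d_p\le 2^{m/2}d_k$. We process the piece $(d_1,\dots,d_{p-1})$, divide the remainder by $d_p$, and then process the piece $(d_{p+1},\dots,d_k)$. Empty pieces are skipped. Each piece has height $m/2$ and receives an admissible amount. For the first piece, this follows from $2^md_k<2^{m/2}d_{p-1}$. For the second, its coins are at most $d_p\le2^{m/2}d_k$ and its amount is less than $d_p$.

A piece $F$, with current amount $x$, is processed as follows.

1. Form $F'$ and $x'$ as in Lemma 2, with height $m/2$. Only $x'$ depends on the amount.
2. Compute $V=G_{F'}(x')$ by a recursive call with parameter $u/2$.
3. Scan $V$, using the numbers $a_{ji}$ of $F$. At position $i$, each amount needs $a_{ji}$ for its own current $j$. This takes one application of Lemma 4(b) per limb of entry $i$, and so $O(k+u)$ applications in all.
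4. Find by binary search the least $i$, if any, with $\tau_{J(i)}\le x$. Each amount keeps its own search interval. In each of the $O(\log n)$ rounds it forms the vector $V^{(J(i))}$ for its own midpoint $i$, using $O(k+u)$ steps. One application of Lemma 4(a) then gives the $N$ inner products with $F$.
5. By Lemma 3, the index found is the least $i$ with $\tau_i\le x$. Obtain $G_F(x)$ from Lemma 2(b), and the remainder from one more inner product.

Apart from its recursive calls, the procedure takes
$$O\bigl(N(k+u^{1/\lambda})\,n^\theta\log^2n\bigr)$$
steps. There are at most $U/u$ calls with parameter $u$. Their values of $k$ sum to at most $n$, and $(U/u)u^{1/\lambda}\le U^{1/\lambda}\le n$. Summing over the $O(\log n)$ values of $u$ gives $O(Nn^{1+\theta}\log^3n)$ steps, which is within the bound claimed.

The system $C$ is itself a short block of height $Ub\ge L+1$, and the given amounts are admissible for it. The procedure therefore yields their vectors $G(x)$. A last inner product, with $T$, yields the costs.

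To construct one call we compute the rounded blocks, the tables $a_{ji}$ and the constant matrices, and cut them into limbs. This takes $O((k+u)^2)$ operations, which is $O(n^2)$ for each level of the recursion. The remaining work is to write out the steps and evaluate the constant side of the bilinear algorithms. It involves only integers of $O(b)$ bits. □

A step uses only $O(b)$ bits, while an operation can handle $O(Ub)$. Since a program does not branch, we can use the spare room for further copies of it.

**Lemma 5** *The program of Theorem 1 can be run on $U$ sets of $N$ amounts with $O(1)$ operations per step, plus $O(NU\log n)$ operations for input and output.*

*Proof.* Choose $f=O(b)$, a multiple of $b$ with $f\ge 2b$, so that all values have magnitude below $2^{f-2}$. Represent the values $z_0,\dots,z_{U-1}$ that a variable takes in the $U$ runs by $Z=\sum z_\ell2^{f\ell}$. Let $I=\sum 2^{f\ell}$ and $H=2^{f-1}I$.

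A constant is represented by a multiple of $I$. Sums, differences and products with constants take one operation. A right shift of non-negative values takes a shift and a mask. For a selection, the $\ell$th field of $f$ bits in $Y-Z+H$ has its top bit set exactly when $y_\ell\ge z_\ell$. Extract these bits, shift them to the bottoms of their fields, and multiply by $2^f-1$ to obtain a mask $S$. The selected values are represented by
$$Y'+\bigl((Z'-Y'+H)\ \mathrm{AND}\ S\bigr)-(H\ \mathrm{AND}\ S).$$

For each of the $N$ input positions, regard the $U$ amounts as the rows of a $U\times U$ array of $f$-bit fields. Transpose the array by exchanging its off-diagonal quadrants, then those within each quadrant, and so on. Each of the $\log U$ rounds takes $O(U)$ shifts, masks and additions. Another $O(U)$ operations split the fields into limbs. The outputs are less than $2^{2L+1}\le2^{Uf}$, and are recovered by reversing this process. □

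**Theorem 2** *Fix $\varepsilon>0$. One can decide deterministically whether a coin system is canonical, and find its smallest counterexample if it is not,*

*(a) in $O(n^{2+\mu+\varepsilon})$ operations, for every $L$;*

*(b) in $O(n^{\omega+\varepsilon})$ operations, if $L\ge n$;*

*(c) in $n^{\omega(2,1,1)-1+\varepsilon}\,\tilde O(L)$ bit operations, if $L\ge n$.*

*Proof.* By Lemma 1, it suffices to evaluate $g$ at $n(n-1)/2$ amounts below $2^{L+1}$. We may assume that $n$ is large, and it is enough to obtain the bounds with $3\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$.

If (1) holds and $\nu=2-\lambda$, then $NU\ge n^2/2$. Theorem 1 and Lemma 5 then handle all the candidates in
$$O\bigl(n^{\omega(2-\lambda,1,\lambda)+2\varepsilon}\bigr) \tag{3}$$
operations.

For (a), take $\lambda=\mu$. Splitting the rows gives $\omega(2-\mu,1,\mu)\le 1-\mu+\omega(1,1,\mu)=2+\mu$, so (3) suffices when (1) holds. If instead $L<n^\mu\log n$, run the greedy algorithm on each candidate, finding each next coin by binary search. Reducing a number modulo a coin no larger than it at least halves the number. A candidate therefore uses $O(L)$ distinct coins, and the total is $O(n^2L\log n)=O(n^{2+\mu}\log^2n)$ operations.

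For (b), take $\lambda=1-\varepsilon$. Then (1) holds, and $\omega(2-\lambda,1,\lambda)\le\omega+\varepsilon$.

For (c), take $\lambda=1-\varepsilon$ and $\nu=2$, and run the program once, without packing. It has $O(n^{\omega(2,1,1)+2\varepsilon})$ steps, each taking $\tilde O(b)$ bit operations, where $b=O(L/n^{1-\varepsilon})$. The $O(n^2\log n)$ operations on long numbers are also within the bound, since $\omega(2,1,1)\ge3$. □

## 3 A Reduction from 4-clique

There are only $O(n^2)$ candidates, so one might hope to spend nearly constant time on each. We show that, when costs are allowed, this would give a nearly cubic algorithm for finding a 4-clique. The construction makes successive divisions act as gates. That idea appears in the P-completeness proofs of Karloff and Ruzzo [KR] and of Gupta, Huang and Impagliazzo [GHI].

It is convenient to give each coin $c$ an integer *profit* $p(c)$, to be maximized. For $K>\max|p(c)|$, the positive costs $Kc-p(c)$ define the same problem.

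Take a simple graph on the vertices $1,\dots,h$, and write $u\sim v$ for adjacency. A *gate* is a pair $(\ell,v)$ consisting of a layer $\ell\in\{1,2,3\}$ and a vertex. Number the gates $1,\dots,3h$, with layer 3 first and layer 1 last. Whenever $v\sim z$, put
$$\gamma\bigl((1,v),(2,z)\bigr)=\gamma\bigl((2,v),(3,z)\bigr)=1,\qquad \gamma\bigl((1,v),(3,z)\bigr)=h.$$
All other values of $\gamma$ are zero. Let $R=(h+2)^2$, and let $\chi_y$ be 1 for gates $y$ in layer 3 and 0 otherwise. Each gate has two *small coins*, defined from $\alpha_1=1$ and $p(\alpha_1)=0$ by
$$\beta_y=R\alpha_y-\sum_{y'<y}\gamma(y,y')\alpha_{y'},\qquad p(\beta_y)=Rp(\alpha_y)-\sum_{y'<y}\gamma(y,y')p(\alpha_{y'})+\chi_y,$$
$$\alpha_{y+1}=R\beta_y,\qquad p(\alpha_{y+1})=Rp(\beta_y)\qquad(y<3h).$$
Put $s_y=R\alpha_y-\beta_y$. Then $s_1=0$, and inductively $s_y\le(R-2)\beta_{y-1}<\alpha_y$. So each small coin is more than $R-1$ times the one below it. Let $\varphi(x)$ be the profit of the greedy representation of $x$ by small coins.

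For each vertex $v$, let $a_v=\alpha_{(1,v)}$. For each vertex $u$, let
$$E_u=\sum_y(\beta_y+r_{uy}\alpha_y). \tag{4}$$
Here, for $y=(\ell,z)$, we set $r_{uy}=2h$ if $z\not\sim u$. If $z\sim u$, we set $r_{uy}=0$ in layers 1 and 2, and $r_{uy}=h$ in layer 3.

**Lemma 6**

*(a) The greedy algorithm is optimal for the small coins. In particular, $\varphi(x+z)\ge\varphi(x)+\varphi(z)$.*

*(b) We have $a_v<E_u<2\beta_{3h}$. The difference $\varphi(E_u)-\varphi(a_v)-\varphi(E_u-a_v)$ is positive if $uv$ is an edge of a 4-clique, and zero otherwise.*

*Proof.* Part (a) is the argument of [MNT, HL]. Add the coins in increasing order. Suppose the greedy algorithm is optimal so far, with profit function $\psi$ and largest coin $c$. The next coin $c'$ satisfies $Rc=c'+s$ and $Rp(c)\le p(c')+\psi(s)$ for some $s\ge0$. For every $z\ge0$,
$$\psi(c'+z)+\psi(s)\le\psi(Rc+z)=Rp(c)+\psi(z).$$
Hence $\psi(c'+z)\le p(c')+\psi(z)$, and nothing is lost by using $c'$ whenever it fits.

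For (b), we first check that any collection with at most $R-1$ copies of each $\alpha_y$ and at most one of each $\beta_y$ is greedy. Inductively, its coins from gates below $y$ total less than $2\beta_{y-1}\le\alpha_y-s_y$; for $y=1$ they total $0<\alpha_1-s_1$. Its coins below $\beta_y$ therefore total less than $R\alpha_y-s_y=\beta_y$, and those from gates up to $y$ total less than $2\beta_y$. Thus the coins below any denomination total less than that denomination, as required. This applies to (4), so $a_v<\beta_{3h}\le E_u<2\beta_{3h}$.

Remove one coin $a_v$ from (4), allowing negative counts, and visit the gates in decreasing order. If the count of $\alpha_y$ is negative, *break* gate $y$: replace $\beta_y$ by $R$ copies of $\alpha_y$, and remove $\gamma(y,y')$ copies of each $\alpha_{y'}$. This preserves the value and lowers the profit by $\chi_y$. From the definitions:

- In layer 1 only $(1,v)$ can break, and it does so exactly when $v\sim u$.
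- Gate $(2,z)$ breaks exactly when $(1,v)$ breaks and $z$ is adjacent to $u$ and $v$.
- Gate $(3,z')$ loses at most $h$ coins to layer 1 and at most $h-1$ to layer 2. It breaks exactly when $z'$ is adjacent to $u$, to $v$, and to some $z$ for which $(2,z)$ breaks.

No gate loses more than $2h$ coins, so the final counts of the $\alpha_y$ lie between $0$ and $R-1$. The result is therefore the greedy representation of $E_u-a_v$. The difference in (b) equals the number of broken gates in layer 3. □

Let $B=R\beta_{3h}$, so that $a_v<E_u<B/2$. Let $X=2(h+1)B$, and let $\kappa\ge1$ be the largest absolute profit of a small coin. Put $P=3\kappa X$ and $Z=5(h+1)P$. We complete the system with the following coins, and call those in the last two rows *special*.

| Coin | Profit | Range |
|---|---|---|
| $uB$ | $u^2Z$ | $1\le u\le h+1$ |
| $B-a_v$ | $P-\varphi(a_v)$ | $1\le v\le h$ |
| $(u+1)B-E_u$ | $u^2Z+P-\varphi(E_u)$ | $1\le u\le h$ |

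There are $n=9h+1$ coins in all. Their values and costs have $O(h\log h)$ bits and can be computed in $O(h^2)$ operations.

**Theorem 3** *This system, with its costs, is canonical if and only if the graph has no 4-clique.*

*Proof.* By Lemma 1 we need consider only amounts $x<X$. Define the *rank* of a coin $c$ to be $\lfloor c/B\rfloor$. Its profit is $Z$ times its squared rank, plus $P$ if it is special, plus a term of magnitude at most $\kappa c$. A representation of $x$ has fewer than $4(h+1)$ special coins. By the choice of $P$ and $Z$, an optimal representation first maximizes the sum of squared ranks, and then the number of special coins.

The ranks sum to at most $\lfloor x/B\rfloor$. If $x\ge(h+1)B$, strict convexity forces every optimal representation to use the largest coin, $(h+1)B$. By Lemma 1, $x$ is then not the smallest counterexample.

Otherwise write $x=(u+1)B-\delta$, with $0\le u\le h$ and $0<\delta\le B$. An optimal representation has one coin of rank $u$ if $u>0$, and all its other coins have rank 0. It has at most one special coin, since each special coin exceeds $B$ times its rank by more than $B/2$. The choices for this coin correspond to the numbers $e\in\{a_1,\dots,a_h,E_u\}$, with $E_u$ omitted when $u=0$. The choice $e$ fits exactly when $e\ge\delta$.

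If no choice fits, the greedy algorithm is optimal by Lemma 6(a). Otherwise an optimal representation uses one, and the best profit obtainable with the choice $e$ is
$$u^2Z+P-\varphi(e)+\varphi(e-\delta).$$

If $u=0$, the greedy algorithm attains this value for the least $a_v\ge\delta$; call it $a$. For any larger choice $a'$,
$$\varphi(a'-\delta)+\varphi(a)\le\varphi(a'+a-\delta)=\varphi(a')+\varphi(a-\delta),$$
because the next small coin above $a'$ exceeds $2a'$. So the greedy choice is optimal.

If $u>0$, the greedy algorithm attains the value for $e=E_u$. It fails exactly when some $a_v\ge\delta$ satisfies
$$\varphi(E_u)+\varphi(a_v-\delta)>\varphi(a_v)+\varphi(E_u-\delta). \tag{5}$$
If $uv$ is an edge of a 4-clique, then (5) holds with $\delta=a_v$ by Lemma 6(b). If there is no 4-clique, the left side of (5) equals $\varphi(a_v)+\varphi(E_u-a_v)+\varphi(a_v-\delta)$, which is at most the right side by Lemma 6(a). □

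Consequently, for $\eta\ge2$, a test that allows costs and uses $n^\eta\tilde O(L)$ bit operations when $L\ge n$ detects 4-cliques in time $h^{\eta+1+o(1)}$. With Theorem 2(c) this gives the exponent $\omega(2,1,1)$ of Eisenbrand and Grandoni [EG], so a smaller exponent in (c) would improve their bound too. The reduction needs unequal costs. Whether the classical problem can be solved in nearly quadratic time remains open.

## References

[ADV] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA* 2025; arXiv:2404.16349, Table 1.

[B] K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

[C] X. Cai. Canonical coin systems for change-making problems. arXiv:0809.0400.

[CG] S. K. Chang and A. Gill. Algorithmic solution of the change-making problem. *J. ACM* 17, 1970.

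[EG] F. Eisenbrand and F. Grandoni. On the complexity of fixed parameter clique and dominating set. *Theoret. Comput. Sci.* 326, 2004.

[F] A. S. Fraenkel. Systems of numeration. *Amer. Math. Monthly* 92, 1985.

[FW] M. L. Fredman and D. E. Willard. Surpassing the information theoretic bound with fusion trees. *J. Comput. System Sci.* 47, 1993.

[GHI] S. Gupta, B. Huang and R. Impagliazzo. The greedy coin change problem. Preprint, 2024.

[GM] T. Granlund and P. L. Montgomery. Division by invariant integers using multiplication. *PLDI* 1994.

[HL] T. C. Hu and M. L. Lenard. Optimality of a heuristic solution for a class of knapsack problems. *Oper. Res.* 24, 1976.

[KR] H. J. Karloff and W. L. Ruzzo. The iterated mod problem. *Inform. and Comput.* 80, 1989.

[KZ] D. Kozen and S. Zaks. Optimal bounds for the change-making problem. *Theoret. Comput. Sci.* 123, 1994.

[MNT] M. J. Magazine, G. L. Nemhauser and L. E. Trotter, Jr. When the greedy solution solves a class of knapsack problems. *Oper. Res.* 23, 1975.

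[O] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[P] D. Pearson. A polynomial-time algorithm for the change-making problem. Cornell TR 94-1433, 1994; *Oper. Res. Lett.* 33, 2005.

[Pa] W. Parry. On the β-expansions of real numbers. *Acta Math. Acad. Sci. Hungar.* 11, 1960.

[S] A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica* 1, 1971.

[SM] Y. Suzuki and R. Miyashiro. Characterization of canonical systems with six types of coins for the change-making problem. arXiv:2111.12392.

[U] P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.
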